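# Perfect Learning in a Changing World, and When It Survives a Misheard Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a social network track a random walk, using private measurements and their neighbors' estimates. Frongillo, Schoenebeck and Tamuz showed that on the complete graph, agents who remember one value learn *perfectly*: they do as well as if all past measurements were shared. We ask whether this survives an arbitrarily small error in hearing an estimate.

We answer the question for all undirected networks and all linear rules, with unlimited memory. Without errors, perfect learning is possible exactly on *windmills*, which are cliques sharing one vertex. It survives small errors exactly when every clique satisfies an explicit inequality. On the complete graph the inequality is $\sigma^2\sum_i\tau_i^{-2}\ge (n-2)^2/(n-1)$, where $\sigma^2$ is the variance of the walk's steps and $\tau_i^2$ is that of agent $i$'s measurements.

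When the inequality fails, a single error of size $\eta$ forces a loss that does not shrink with $\eta$. Under persistent errors, the optimal average loss is then $\Theta(1/\log(1/\eta))$. In a slowly changing world, any sufficiently small noise reduces the performance of the one-value rule from that of $n$ pooled agents to that of fewer than $3+\sqrt5$.

## 1 Introduction

A recurring finding in social learning is that opinions can carry all the information behind them. An agent who knows how her neighbor formed an estimate can remove the part she already knew and keep the news. This paper studies whether that subtraction can be repeated indefinitely when estimates are heard almost, but not quite, exactly.

### 1.1 Exact aggregation

When the state of the world is fixed, agents who exchange posteriors come to agree [4]. With Gaussian signals they reach the pooled estimate on any connected network [7].

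Frongillo, Schoenebeck and Tamuz [3] let the state perform a random walk, so that aggregation never ends. They introduced *penultimate prediction*, in which each agent remembers her best estimate of the previous state. On the complete graph this rule learns perfectly. All agents remember the same number, so each can subtract it from the others' estimates and recover their measurements.

Once somebody mishears, the remembered numbers differ. One might expect this not to matter, since in a changing world old information soon becomes obsolete. But each agent subtracts her remembered number once for each of the $n-1$ others. A disagreement is therefore amplified by the size of the group, and discounted by the motion of the state.

### 1.2 Informal statement of the model

We add one feature to the model of [3]: when agent $i$ observes the estimate of agent $j$, she may do so with a private error. The agents know the variances of these errors and may adapt to them.

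We allow any unbiased linear rules. These may use the entire past, differ between agents, change over time, and be chosen by a planner. They include penultimate prediction and, in the Gaussian case, myopic Bayesian agents with perfect recall.

An agent's *loss* is her variance minus the variance she would have if raw measurements traveled through the network at one edge per round.

### 1.3 Informal statement of results

Even without errors, zero loss is possible only if the network consists of cliques glued at one vertex. To each such network we attach an explicit number $\Lambda$, the factor by which subtraction multiplies a disagreement.

If $\Lambda\le1$, small errors need only cause small losses. On the complete graph this takes no planner, as both penultimate prediction and Bayesian updating succeed.

If $\Lambda>1$, every linear rule fails. It is enough that one agent mishears one neighbor once, by an arbitrarily small amount. A planner can postpone the resulting loss, or make such losses rare, but cannot make them small.

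## 2 Previous work

The model, the notion of perfect learning, and the noiseless result for the complete graph are from [3]. Dasaratha, Golub and Hak [2] study stationary equilibria of agents with finite memory. They show that diversity of signal precisions gives approximate aggregation in large networks, and that aggregation can fail without it. We consider a fixed finite network and do not limit memory.

Sayin, Kozat and Başar [10] study our benchmark for a *fixed* state. They show that exchanging estimates attains it on every tree, and, by comparing coefficients, that it fails on the four-cycle. Section 6 develops their comparison into a full classification for a changing state. The answer is different: already the path on four vertices fails.

The closest antecedent of our question is in macroeconomics. Rondina and Walker [8] show that full-information rational expectations equilibria can be fragile to slight perturbations of the agents' information. They [9], and Huo and Pedroni [5], construct equilibria in which observed aggregates never reveal the fundamentals. The underlying mechanism, a moving average with no stable inverse, is also at work here, and we do not claim it as new. Those results concern equilibria, and instability of an equilibrium leaves open whether other behavior could approximate its performance. Our lower bound excludes this for all linear rules, including cooperative and time-varying ones. We match it with constructions, both in the threshold and in the order of the average loss.

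We borrow two ideas from engineering. Subtracting a common prior from several estimates is standard in sensor fusion [1]. Growing inputs that leave the output unchanged are known in control theory as unstable zero dynamics, and are used in stealthy attacks [11].

## 3 Notation and formal models

Let $G$ be a connected undirected graph on $[n]$, $n\ge2$, with distance $d$. Write $\partial^r i=\{j: d(i,j)\le r\}$ and $\partial i=\partial^1 i$. In round $t\ge1$, the state, the measurement of agent $i$, and what she hears from $j\in\partial i$ are
$$S(t)=S(t-1)+X(t-1),\qquad M_i(t)=S(t)+D_i(t),\qquad H_{ij}(t)=Y_j(t)+N_{ij}(t).$$
Here $Y_j(t)$ is agent $j$'s estimate of $S(t)$. The variances of $X(t)$, $D_i(t)$ and $N_{ij}(t)$ are $\sigma^2>0$, $\tau_i^2>0$ and $\eta_{ij}(t)^2\ge0$, and $N_{ii}(t)=0$. *Uniform noise $\eta$* means that $\eta_{ij}(t)=\eta$ on all edges in all rounds.

Put $\rho_i=\tau_i^{-2}$ and $\rho=\sum_i\rho_i$. Define $p,P>0$ by
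$$P=p+\rho,\qquad 1/p=\sigma^2+1/P. \tag{1}$$
These are the steady-state precisions of an observer who sees all measurements, before and after she sees those of the current round.

The agents start from this steady state. They share an estimate $Y(0)$ whose error $Y(0)-S(0)$ has variance $1/P$. This error and all the variables $X,D,N$ are independent with mean zero.

An *affine combination* has deterministic real coefficients that sum to one. The minimum variance unbiased linear estimator (MVULE) of $S(t)$, given some estimators, is the affine combination of them with the least error variance. Constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $G$, $\sigma$ and $\{\tau_i\}$ unless stated otherwise.

### 3.1 Dynamics models

**Linear dynamics.** Each $Y_i(t)$ is an affine combination of $Y(0)$, of the $M_i(s)$ with $s\le t$, and of the $H_{ij}(s)$ with $s<t$ and $j\in\partial i$. The coefficients may depend on $i$, on $t$, and on all parameters, including all noise variances.

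**Penultimate prediction.** Let $R_i(1)=Y(0)$. The estimate $Y_i(t)$ is the MVULE of $S(t)$ given $R_i(t)$ and $M_i(t)$. The remembered value $R_i(t+1)$ is the MVULE of $S(t)$ given $R_i(t)$ and $\{H_{ij}(t)\}_{j\in\partial i}$.

**Perfect recall.** The same, except that $R_i(t+1)$ is the MVULE of $S(t)$ given everything agent $i$ has observed through round $t$. If all errors are Gaussian and $Y(0)$ is the prior mean, then $Y_i(t)$ is her posterior mean.

The last two models are special cases of the first.

### 3.2 Perfect learning and robustness

Let $Z_i(t)$ be the MVULE of $S(t)$ given $Y(0)$ and all $M_j(s)$ with $1\le s\le t-d(i,j)$. By induction, under any linear dynamics $Y_i(t)$ is an affine combination of these same variables, plus a linear combination of hearing errors. So the *loss*
$$L(t)=\max_i\Big(\mathrm{Var}[Y_i(t)-S(t)]-\mathrm{Var}[Z_i(t)-S(t)]\Big)$$
is nonnegative. Learning is *perfect* if $L(t)=0$ for all $t$. On the complete graph this is the definition of [3].

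We call perfect learning *robust* if, under uniform noise $\eta>0$, the infimum of $\limsup_{t\to\infty}L(t)$ over linear dynamics tends to zero as $\eta\to0$.

### 3.3 Windmills

The graph $G$ is a *windmill* if some vertex $h$, the *hub*, is adjacent to all others, and every component of $G-h$ is a clique. These components are the *blades*, and their sizes may differ. For a blade $B$ let
$$P_B=p+\rho_h+\sum_{l\in B}\rho_l,\qquad p_B=\frac{P_B}{1+\sigma^2P_B},\qquad \Lambda_B=\frac{|B|\,p_B}{P_B}=\frac{|B|}{1+\sigma^2P_B},$$
and let $\Lambda=\max_B\Lambda_B$.

The complete graph is a windmill with one blade, and any vertex can serve as its hub. There $\Lambda=(n-1)p/P$, so $\Lambda\le1$ means $\sigma^2P\ge n-2$. By (1), $\sigma^2\rho=(\sigma^2P)^2/(1+\sigma^2P)$, which is increasing in $\sigma^2P$. Hence on the complete graph
$$\Lambda\le1\iff \sigma^2\sum_i\tau_i^{-2}\ge\frac{(n-2)^2}{n-1}. \tag{2}$$

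## 4 Statement of the main results

**Theorem 1.** *Without noise, some linear dynamics learns perfectly if and only if $G$ is a windmill. If $G$ is not a windmill, then under any noise every linear dynamics has $\max\{L(t-1),L(t)\}\ge c$ for all $t>\operatorname{diam}G$.*

**Theorem 2.** *Perfect learning is robust if and only if $G$ is a windmill and $\Lambda\le1$.*

For example, on the complete graph with $\tau_i=2\sigma$, perfect learning is robust for three agents and not for four. Since $\Lambda_B<|B|$ and $\Lambda_B\to|B|$ as $\sigma\to0$, stars are the only networks on which it is robust for all parameters.

The failure for $\Lambda>1$ requires only one error.

**Theorem 3.** *Let $G$ be a windmill, let $i\ne j$ lie in a blade $B$, and let $1<\lambda<\Lambda_B$. There is a $c>0$, depending only on $G$, $\sigma$, $\{\tau_l\}$ and $\lambda$, with the following property. If $\eta_{ij}(s)=\eta\in(0,1]$ for some $s\ge1$, then whatever the other noise variances are, every linear dynamics satisfies*
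$$\max_{s\le t\le s+T}L(t)\ge c,\qquad\text{where } T=1+\left\lceil\frac{\log(1/\eta)}{\log\lambda}\right\rceil .$$

**Theorem 4.** *On a windmill with $\Lambda>1$, under uniform noise $\eta\to0$,*
$$\inf_{\text{linear dynamics}}\ \limsup_{t\to\infty}\ \frac1t\sum_{s=1}^tL(s)=\Theta\!\left(\frac1{\log(1/\eta)}\right).$$

The last two theorems concern agents who minimize their own current variance.

**Theorem 5.** *Consider penultimate prediction or perfect recall on the complete graph, with all $\eta_{ij}(t)\le\eta$. As $\eta\to0$, $\sup_tL(t)$ is $O(\eta^2)$ if $\Lambda<1$, and $O(\eta)$ if $\Lambda=1$. If $\Lambda\le1$ and noise, of any size, occurs in only finitely many rounds, then $L(t)\to0$.*

**Theorem 6.** *Fix $n\ge3$ and $\tau$, and let $r_n$ be the positive root of $nr^2=(n-1)(r+1)$. Consider penultimate prediction on the complete graph with all $\tau_i=\tau$ and uniform noise $\eta$. Let $\sigma\to0$ with $0<\eta=o(\sigma)$. Then the lower and upper limits of $\mathrm{Var}[Y_i(t)-S(t)]$, as $t\to\infty$, are both*
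$$(1+o(1))\,\frac{\sigma\tau}{\sqrt{1+r_n^3}}.$$

With $\eta=0$ the variance is $(1+o(1))\sigma\tau/\sqrt n$. So noise, however faint, replaces $n$ by $1+r_n^3$. Since $r_n$ increases to the golden ratio, this number is always less than $3+\sqrt5\approx5.24$.

## 5 Background results

### 5.1 Loss and coefficients

**Proposition 7.** *Let $Z$ be the MVULE of $S(t)$ given $Y(0)$ and some measurements. Let $Y$ be an affine combination of the same variables, plus a linear combination of hearing errors. Then*
$$\mathrm{Var}[Y-S(t)]=\mathrm{Var}[Z-S(t)]+\mathrm{Var}[Y-Z].$$

*Proof.* Hearing errors are independent of the other errors, so $Z$ minimizes the error variance over the affine space of all such $Y$. Hence $Z-S(t)$ is uncorrelated with $Y-Z$. ∎

A *scenario* assigns real values $m_l(t)$ to the measurements and $n_{lk}(t)$ to the hearing errors, and sets $Y(0)=0$. Errors of variance zero must be assigned zero. Every estimator is a linear form in these inputs, and we denote its value in the scenario by the corresponding lowercase letter. The *size* $W(t)$ of the scenario is given by
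$$W(t)^2=\sum_{s\le t}\Big(\sum_l\rho_l\,m_l(s)^2+\sum_{l,k:\ \eta_{lk}(s)>0}\frac{n_{lk}(s)^2}{\eta_{lk}(s)^2}\Big).$$

**Corollary 8.** *In every scenario, $|y_l(t)-z_l(t)|\le\sqrt{L(t)}\,W(t)$. In particular, the coefficients of $M_k(s)$ in $Y_l(t)$ and in $Z_l(t)$ differ by at most $\sqrt{\rho_kL(t)}$.*

*Proof.* By Proposition 7, $\mathrm{Var}[Y_l(t)-Z_l(t)]\le L(t)$. Expand $Y_l(t)-Z_l(t)$ in the independent errors. The coefficient of $D_k(s)$ is that of $M_k(s)$. So the squared coefficients of the measurements and hearing errors, weighted by the $\tau_k^2$ and the noise variances, sum to at most $L(t)$. Now apply the Cauchy–Schwarz inequality. ∎

### 5.2 The benchmark on a windmill

We use the scalar Kalman filter [6]. It states that the MVULE of $S(t)$ is the precision-weighted average of the measurements available from round $t$ and the MVULE of $S(t-1)$ given the earlier data. If the latter has variance $v$, it enters with precision $1/(v+\sigma^2)$, and precisions add.

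Let $E(t)$ be the MVULE of $S(t)$ given $Y(0)$ and all measurements through round $t$. By (1) it has variance $1/P$, and
$$P\,E(t)=p\,E(t-1)+\sum_l\rho_lM_l(t). \tag{3}$$
On a windmill, define $U_B(t)$ in the same way, but keep from round $t$ only the measurements of $B\cup\{h\}$. Then
$$(p+\rho_h)Z_h(t)=p\,E(t-1)+\rho_hM_h(t), \tag{4}$$
$$P_BU_B(t)=(p+\rho_h)Z_h(t)+\sum_{l\in B}\rho_lM_l(t), \tag{5}$$
$$(p_B+\rho_l)Z_l(t)=p_BU_B(t-1)+\rho_lM_l(t)\qquad(l\in B,\ t\ge2). \tag{6}$$
For $t=1$, (6) holds with $p$ and $Y(0)$ in place of $p_B$ and $U_B(0)$. Eliminating the measurements from (5) and (6) gives, for $t\ge2$,
$$U_B(t)=-\Lambda_BU_B(t-1)+\frac{(p+\rho_h)Z_h(t)+\sum_{l\in B}(p_B+\rho_l)Z_l(t)}{P_B}. \tag{7}$$

## 6 Linear dynamics on general graphs

A neighbor's estimate contains both her own newest measurement and news from two steps away. The listener chooses a single weight for the two. We show that outside windmills, no weight is right for both.

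Let $t\ge\operatorname{diam}G$. The estimator $Z_i(t)$ is computed by a Kalman filter that receives, in round $t-r$, the measurements of $\partial^ri$. Its variance $v_i(r)$ after that round equals $1/P$ for $r\ge\operatorname{diam}G$, and satisfies
$$\frac1{v_i(r)}=\frac1{v_i(r+1)+\sigma^2}+\sum_{j\in\partial^ri}\rho_j. \tag{8}$$
Put $f_i(r)=v_i(r)/(v_i(r)+\sigma^2)$. Unrolling the filter, the coefficient of $M_j(t-r)$ in $Z_i(t)$, for $r=d(i,j)$, is
$$w_{ij}=\rho_jv_i(r)\prod_{q=0}^{r-1}\frac{v_i(q)}{v_i(q+1)+\sigma^2}=\rho_j\,v_i(0)f_i(1)\cdots f_i(r).$$

**Lemma 9.** *Suppose that for all $i,j$ with $d(i,j)=2$,*
$$w_{ij}=\sum_{k\in\partial i\cap\partial j}\frac{w_{ik}w_{kj}}{w_{kk}}. \tag{9}$$
*Then $G$ is a windmill.*

*Proof.* After cancellation, (9) reads
$$f_i(2)=\sum_{k\in\partial i\cap\partial j}f_k(1).$$
For a neighbor $k$ of $i$ we have $\partial^rk\subseteq\partial^{r+1}i$. Downward induction in (8) then gives $v_i(r+1)\le v_k(r)$ for all $r$. For $r=1$ the inequality is strict unless $\partial k=\partial^2i$.

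Since $\sigma>0$, the function $v/(v+\sigma^2)$ is strictly increasing. So each term of the sum is at least $f_i(2)>0$. It follows that $i$ and $j$ have exactly one common neighbor $k$, and that $\partial k=\partial^2i$.

If $G$ is complete we are done. Otherwise fix such $i,j,k$. Suppose some $l$ has $d(k,l)=2$, and let $m$ be the common neighbor of $k$ and $l$. Then $\partial m=\partial^2k$ contains $i$ and $j$. This makes $m$ a second common neighbor of $i$ and $j$, a contradiction. Hence $k$ is adjacent to every other vertex.

Finally, if a component of $G-k$ were not a clique, it would contain two nonadjacent vertices with a common neighbor other than $k$. ∎

*Proof of Theorem 1.* Perfect learning on windmills is the case $\eta=0$, $\kappa_t=0$ of Lemma 10 below.

If $G$ is not a windmill, choose $i,j$ at distance two for which (9) fails. Fix a linear dynamics and $t>\operatorname{diam}G$. Let $a_{lk}(t)$ be the coefficient of $M_k(t-d(l,k))$ in $Y_l(t)$. Let $b_k$ be the weight that $i$ gives to $H_{ik}(t-1)$ in forming $Y_i(t)$.

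For a common neighbor $k$ of $i$ and $j$, the measurement $M_k(t-1)$ reaches $Y_i(t)$ only through $H_{ik}(t-1)$. The measurement $M_j(t-2)$ reaches it only through these same observations. Thus
$$a_{ik}(t)=b_k\,a_{kk}(t-1),\qquad a_{ij}(t)=\sum_{k\in\partial i\cap\partial j}b_k\,a_{kj}(t-1).$$
Suppose $L(t-1),L(t)\le\delta^2$. By Corollary 8 each $a$ above is within $O(\delta)$ of the corresponding $w$. Since $w_{kk}>0$, for small $\delta$ we can eliminate the $b_k$, and (9) then holds up to $O(\delta)$. As (9) fails, $\delta$ is bounded below by a positive constant. ∎

## 7 Linear dynamics on windmills

### 7.1 Anchored decoding

We first construct a family of linear dynamics with parameters $\kappa_t\in[0,1]$. The agents decode each other's measurements by subtraction. They then move their remembered values a fraction $\kappa_t$ of the way toward the hub's estimate, which costs accuracy but reduces disagreement.

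For each blade $B$, every $l\in B\cup\{h\}$ keeps a copy $\hat U_{l,B}(t)$ of $U_B(t)$. The hub also keeps a copy $\hat E(t)$ of $E(t)$. All copies start at $Y(0)$. The estimates are
$$Y_h(t)=\frac{p\hat E(t-1)+\rho_hM_h(t)}{p+\rho_h},\qquad Y_l(t)=\frac{p_B\hat U_{l,B}(t-1)+\rho_lM_l(t)}{p_B+\rho_l}\quad(l\in B).$$
Each $l\in B\cup\{h\}$ decodes $\sum_{k\in B}\rho_kM_k(t)$ as
$$\Gamma_{l,B}(t)=\sum_{k\in B}\Big[(p_B+\rho_k)H_{lk}(t)-p_B\hat U_{l,B}(t-1)\Big].$$
In round 1, $p$ replaces $p_B$ in these formulas. The copies are updated by
$$\hat E(t)=\frac{(p+\rho_h)Y_h(t)+\sum_B\Gamma_{h,B}(t)}{P},$$
$$\hat U_{l,B}(t)=(1-\kappa_t)\frac{(p+\rho_h)H_{lh}(t)+\Gamma_{l,B}(t)}{P_B}+\kappa_tH_{lh}(t).$$
Let $\Delta(t)$ be the largest variance of a difference between two copies of the same $U_B(t)$.

**Lemma 10.** *Suppose all $\eta_{lk}(t)\le\eta$. Then $\Delta(0)=L(1)=0$, and for $t\ge1$,*
$$\Delta(t)\le(1-\kappa_t)^2\Lambda^2\Delta(t-1)+C\eta^2,\qquad L(t+1)\le C\Big(\kappa_t^2+\eta^2+\max_{s\le t}\Delta(s)\Big).$$

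*Proof.* The initial values are immediate. All agents in $B\cup\{h\}$ apply the same update to the same estimates. So the difference of two copies at time $t$ is $-(1-\kappa_t)\Lambda_B$ times their previous difference, plus a combination of round-$t$ hearing errors with bounded coefficients. These errors are independent of the previous difference, which gives the first inequality.

Write $\|\cdot\|$ for standard deviation, and let $A^2=\eta^2+\max_{s\le t}\Delta(s)$. For $s\le t$, the decoding error is
$$\Gamma_{l,B}(s)-\sum_{k\in B}\rho_kM_k(s)=\sum_{k\in B}\Big[p_B\big(\hat U_{k,B}(s-1)-\hat U_{l,B}(s-1)\big)+(p_B+\rho_k)N_{lk}(s)\Big],$$
which has norm $O(A)$. By (3),
$$\|\hat E(s)-E(s)\|\le\frac pP\|\hat E(s-1)-E(s-1)\|+O(A).$$
Since $p<P$, we get $\|\hat E(s)-E(s)\|=O(A)$ for all $s\le t$. By (4), $\|Y_h(s)-Z_h(s)\|=O(A)$ for all $s\le t+1$.

By (5), $\hat U_{l,B}(t)-U_B(t)$ now equals $\kappa_t(Z_h(t)-U_B(t))$ plus a term of norm $O(A)$. By Proposition 7, $\|Z_h(t)-U_B(t)\|^2\le1/p$. So (6) gives $\|Y_l(t+1)-Z_l(t+1)\|=O(\kappa_t+A)$ for $l\in B$. Proposition 7 turns these bounds into the second inequality. ∎

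### 7.2 One misheard estimate

Equation (7) shows that exact decoding is unstable when $\Lambda_B>1$. To exclude every other rule we build two scenarios, adapted to that rule.

In the first, agent $j$ reports one nonzero estimate. After that, everyone reports zero although the measurements grow exponentially. In the second, agent $i$ only mishears that $j$ made this report, and she alone receives the growing measurements. She cannot tell the two scenarios apart.

*Proof of Theorem 3.* Suppose $L(t)\le\delta^2\le1$ for $s\le t\le s+T$. We reach a contradiction whenever $\delta$ is below a constant that does not depend on $s$, on the noise variances, or on the dynamics.

The coefficient of $M_l(t)$ in $Z_l(t)$ is bounded below by a positive constant. By Corollary 8, for small $\delta$ its coefficient in $Y_l(t)$ is nonzero for $s\le t\le s+T$.

**The first scenario.** All hearing errors are zero. Through round $s$ all measurements are zero, except that $m_j(s)=P_B/\rho_j$. Write $u(t)$ for the value of $U_B(t)$. Then $u(s)=1$ and $W(s)=P_B/\sqrt{\rho_j}$. The only nonzero estimate so far is $y_j(s)$, and $|y_j(s)|=O(1)$ by Corollary 8.

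For $t=s+1,\dots,s+T$ in turn, and each $l\in B\cup\{h\}$, choose $m_l(t)$ so that $y_l(t)=0$. This is possible because $Y_l(t)$ has a nonzero coefficient on $M_l(t)$ and involves no other measurement of round $t$. All remaining measurements are zero. Agents in other blades see only zeros, so their estimates are zero too.

For $s<t\le s+T$, Corollary 8 now gives $|z_l(t)|\le\delta W(t)$ for all $l$. By (3)–(5), $e(t-1)=(P_B/P)u(t-1)$. So (4) and (6) give $|m_l(t)|=O(|u(t-1)|+\delta W(t))$. Hence there is a constant $C$ for which
$$W(t)\le W(t-1)+C|u(t-1)|+C\delta W(t), \tag{10}$$
$$|u(t)|\ge\Lambda_B|u(t-1)|-C\delta W(t), \tag{11}$$
$$\rho_i|m_i(t)|\ge p_B|u(t-1)|-C\delta W(t). \tag{12}$$
Here (11) follows from (7), and (12) from (6).

Fix a constant $K\ge W(s)$ with $K+C<\lambda K$. Take $\delta$ small enough that
$$K+C\le\lambda K(1-C\delta)\qquad\text{and}\qquad\Lambda_B-C\delta\lambda K\ge\lambda.$$
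If $W(t-1)\le K|u(t-1)|$, then (10) and (11) give
$$W(t)\le\lambda K|u(t-1)|,\qquad |u(t)|\ge\lambda|u(t-1)|, \tag{13}$$
and therefore $W(t)\le K|u(t)|$. By induction, (13) holds for all $s<t\le s+T$. In particular, at $t^*=s+T$,
$$|u(t^*-1)|\ge\lambda^{T-1}\ge1/\eta. \tag{14}$$

**The second scenario.** We mark its values with primes. Set $m_i'(t)=m_i(t)$ for all $t$, set $n_{ij}'(s)=y_j(s)$, and set all other inputs to zero. Then $W'(t^*)\le W(t^*)+|y_j(s)|/\eta$.

We claim that every estimate through round $t^*$ is zero. Suppose this holds before round $t$. An agent other than $i$ has then observed only zeros, so she reports zero. Agent $i$ has observed her own measurements, the value $y_j(s)$ from $j$ in round $s$ (if $t>s$), and zeros otherwise. These are exactly her observations in the first scenario, so she also reports zero.

By Corollary 8, $|z_l'(t^*)|\le\delta W'(t^*)$ for all $l$. Subtract (6) for $j$ from (6) for $i$. Since $m_j'(t^*)=0$, we get
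$$\rho_i|m_i(t^*)|=\big|(p_B+\rho_i)z_i'(t^*)-(p_B+\rho_j)z_j'(t^*)\big|\le C'\delta\big(W(t^*)+1/\eta\big)$$
for a constant $C'$. Combine this with (12), divide by $|u(t^*-1)|$, and use (13) and (14). The result is
$$p_B\le\delta\big((C+C')\lambda K+C'\big),$$
which is false for small $\delta$. ∎

The delay in Theorem 3 is asymptotically sharp for a blade with $\Lambda_B=\Lambda$. Suppose the noise starts in round $s$ and is at most $\eta$. With $\kappa_t=0$ we have $\Delta(t)=0$ for $t<s$, so Lemma 10 gives $L(t)=O(\eta^2\Lambda^{2(t-s)})$ for $t\ge s$.

### 7.3 Robustness and average loss

*Proof of Theorem 2.* Robustness fails outside windmills by Theorem 1. If $\Lambda_B>1$ then $|B|\ge2$, and Theorem 3, applied at every $s$, gives $\limsup_tL(t)\ge c$ for all $\eta\in(0,1]$.

For the converse we use Lemma 10. If $\Lambda<1$, take $\kappa_t=0$. Then $\Delta(t)$ and $L(t)$ are $O(\eta^2)$. If $\Lambda=1$, take $\kappa_t=\eta^{2/3}$. Then $\Delta(t)\le C\eta^2/\eta^{2/3}$, and $L(t)=O(\eta^{4/3})$. ∎

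*Proof of Theorem 4.* By Theorem 3 with $\lambda=\sqrt\Lambda$, any $T+1=O(\log(1/\eta))$ consecutive rounds include one with loss at least $c$. This gives the lower bound.

For the upper bound let $m=\lfloor\log(1/\eta)/(2\log\Lambda)\rfloor$. Set $\kappa_t=1$ when $m$ divides $t$, and $\kappa_t=0$ otherwise. By Lemma 10, $\Delta(t)=O(\eta^2\Lambda^{2m})=O(\eta)$ for all $t$. So the loss is $O(1)$ in one round out of every $m$, and $O(\eta)$ in the others. ∎

## 8 Penultimate prediction and perfect recall dynamics

In this section $G$ is the complete graph.

### 8.1 Stability up to the threshold

Under either dynamics, define
$$\varepsilon_i(t)=R_i(t)-E(t-1),\qquad \ell_i(t)=p\,\mathrm{Var}[\varepsilon_i(t)],\qquad\theta_i(t)=\frac1{1+\ell_i(t)}.$$
We suppress $t$, and use primes for round $t+1$. By Proposition 7 and (1), $\mathrm{Var}[R_i-S(t)]=1/(\theta_ip)$. Hence
$$(\theta_ip+\rho_i)Y_i=\theta_ipR_i+\rho_iM_i. \tag{15}$$
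Let
$$\Theta=\sum_i\theta_i,\qquad \psi=n-\Theta=\sum_i\theta_i\ell_i,\qquad \Phi=\sum_i\log(1+\ell_i).$$
Since $\psi=\sum_i(1-\theta_i)$ and $e^{-\Phi}=\prod_i\theta_i$, we have $1-e^{-\Phi}\le\psi\le\Phi$. Agent $i$'s loss is
$$\frac1{\theta_ip+\rho_i}-\frac1{p+\rho_i}\le\tau_i^2(1-\theta_i),$$
so $L(t)=O(\Phi(t))$. We use $\Phi$ as a potential.

**Lemma 11.** *Let $q=p/P$ and $\gamma=q\max\{1,\Theta-1\}$. If all $\eta_{ij}(t)\le\eta$ in round $t$, then*
$$\Phi'\le\Phi-(1-\gamma^2)\psi+n^2p\,\eta^2.$$

*Proof.* In both models, one candidate for $R_i'$ is the affine combination
$$\tilde R_i=\frac1P\Big[\sum_j(\theta_jp+\rho_j)H_{ij}-(\Theta-1)pR_i\Big].$$
Let $\bar\varepsilon=\sum_j\theta_j\varepsilon_j/\Theta$. By (3) and (15),
$$\tilde R_i-E(t)=q\,\xi_i+\sum_j\frac{\theta_jp+\rho_j}{P}N_{ij},\qquad\text{where }\ \xi_i=\bar\varepsilon-(\Theta-1)(\varepsilon_i-\bar\varepsilon).$$
The noise term is independent of $\xi_i$ and has variance at most $n\eta^2$. Since $R_i'$ is at least as accurate as $\tilde R_i$, Proposition 7 gives
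$$\ell_i'\le q^2p\,\mathrm{Var}[\xi_i]+np\eta^2.$$
Because $\sum_i\theta_i(\varepsilon_i-\bar\varepsilon)=0$,
$$\sum_i\theta_i\mathrm{Var}[\xi_i]=\Theta\,\mathrm{Var}[\bar\varepsilon]+(\Theta-1)^2\sum_i\theta_i\mathrm{Var}[\varepsilon_i-\bar\varepsilon]\le\max\{1,\Theta-1\}^2\sum_i\theta_i\mathrm{Var}[\varepsilon_i].$$
Thus $\sum_i\theta_i\ell_i'\le\gamma^2\psi+n^2p\eta^2$. Finally, concavity of the logarithm gives $\Phi'-\Phi\le\sum_i\theta_i(\ell_i'-\ell_i)$. ∎

*Proof of Theorem 5.* If $\Lambda<1$, then $\gamma\le(n-1)q=\Lambda$, so
$$\Phi'\le\Phi-(1-\Lambda^2)(1-e^{-\Phi})+n^2p\eta^2.$$
If $\Lambda=1$, then $n\ge3$, $q=1/(n-1)\le1/2$, and $\gamma=\max\{q,1-q\psi\}$. So $1-\gamma^2\ge q\min\{1,\psi\}$, and
$$\Phi'\le\Phi-q(1-e^{-\Phi})^2+n^2p\eta^2.$$
In both cases $\Phi(1)=0$, and $\Phi$ rises by at most $n^2p\eta^2$ per round. For small $\eta$ it does not rise at all when it exceeds $C\eta^2$ in the first case, or $C\eta$ in the second. This proves the two bounds.

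Once the noise stops, the inequalities hold with $\eta=0$, and they force $\Phi\to0$. ∎

### 8.2 Penultimate prediction in a slowly changing world

We now take equal measurement variances, scaled so that $\tau=1$, and uniform noise $\eta>0$. All covariances are then invariant under permutations of the agents. For $i\ne j$ let
$$x=\mathrm{Var}[R_i(t)-S(t)],\qquad b=\frac{\mathrm{Var}[R_i(t)-R_j(t)]}{2x^2}.$$

**Lemma 12.** *Put*
$$k=n-1,\quad a=1-bx,\quad \nu=\frac{(1+x)^2\eta^2}{kx^2},\quad w=ab+\frac{1+b}k+\nu,\quad \mu=1+\frac{(1+b)^2}w,\quad\beta=\frac{x}{1+\mu x}.$$
*Under penultimate prediction,*
$$x'=\sigma^2+\beta,\qquad b'=\Big(\frac\beta{x'}\Big)^2\,\frac{(1+b)\big(a^2b+\nu^2+(1+b)\nu\big)}{w^2}.$$

*Proof.* The errors $e_j=R_j-S(t)$ have variance $x$ and pairwise correlation $a$. Also $(1+x)Y_j=R_j+xM_j$.

Let a bar with subscript $i$ denote the average over $j\ne i$. By symmetry, $R_i'$ is the MVULE given $R_i$, $Y_i$ and $\bar H_i$. Equivalently, it is the MVULE given $R_i$, $M_i$ and
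$$Q_i=\frac{(1+x)\bar H_i-aR_i}{x(1+b)}=S(t)+\frac{(\bar e_i-ae_i)+x\bar D_i+(1+x)\bar N_i}{x(1+b)}.$$
The variable $\bar e_i-ae_i$ is uncorrelated with $e_i$. Its variance is $x(1-a)(a+1/k)=x^2b(a+1/k)$. So the last numerator has variance $x^2w$.

The three estimators therefore have uncorrelated errors, with precisions $1/x$, $1$ and $(1+b)^2/w$. Hence
$$R_i'=\beta\Big[\frac{R_i}x+M_i+\frac{(1+b)^2}wQ_i\Big],$$
and $\mathrm{Var}[R_i'-S(t)]=\beta$. This gives $x'$.

Next, $\bar e_i-\bar e_j=-(e_i-e_j)/k$, and likewise for $D$. Substituting,
$$\frac w\beta(R_i'-R_j')=\frac{\nu-a}x(e_i-e_j)+(ab+\nu)(D_i-D_j)+\frac{(1+b)(1+x)}x(\bar N_i-\bar N_j).$$
The three terms are independent, so half the variance of the right side is
$$(\nu-a)^2b+(ab+\nu)^2+(1+b)^2\nu=(1+b)\big(a^2b+\nu^2+(1+b)\nu\big).$$
This gives $b'$. ∎

*Proof of Theorem 6.* For $\mu\ge1$, the map $g_\mu(x)=\sigma^2+x/(1+\mu x)$ is increasing in $x$ and decreasing in $\mu$. Its positive orbits converge to the positive root $x_\mu$ of $x^2=\sigma^2(x+1/\mu)$. For bounded $\mu$, $x_\mu=(1+o(1))\sigma/\sqrt\mu$.

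We have $x(1)=1/p=x_n$, and $x(t)\ge x_n$ by optimality of $E$. Also $x'\le g_1(x)$, so $x(t)\le x_1$. Thus $x=\Theta(\sigma)$ uniformly in $t$. It follows that $\nu=o(1)$ and $\beta/x'=1-\sigma^2/x'=1-o(1)$.

Lemma 12 now gives, uniformly in $t$ and in $b\in[0,n]$,
$$b'=(1+o(1))F(b)+\zeta,\qquad F(b)=\frac{k^2b(1+b)}{(1+nb)^2},\qquad 0<\zeta=o(1). \tag{16}$$
Since $b(1)=0$ and $F\le k^2/n<n$, for small $\sigma$ we have $0<b(t)\le n$ for all $t\ge2$. The noise matters only because it moves $b$ off the fixed point $0$.

This fixed point repels, since $F'(0)=k^2\ge4$. As $F$ is positive on $(0,n]$, there is a $b_0>0$, depending only on $n$, with $F(b)\ge3\min\{b,b_0\}$ on $[0,n]$. For small $\sigma$, (16) gives $b'\ge2\min\{b,b_0\}$. So $b(t)\in[b_0,n]$ for all large $t$.

Let $b^*=r_n^2-1$, which is positive for $n\ge3$. The definition of $r_n$ gives $1+nb^*=kr_n$, so $F(b^*)=b^*$. In particular $b^*\in[b_0,n]$. For $b>0$,
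$$\frac{d\log F}{d\log b}=1+\frac b{1+b}-\frac{2nb}{1+nb}\in(-1,1).$$
On the compact interval $[b_0,n]$, the absolute value of this derivative is at most some $\alpha<1$. By (16), for all large $t$,
$$|\log b'-\log b^*|\le\alpha|\log b-\log b^*|+o(1).$$
Hence $\limsup_t|b(t)-b^*|=o(1)$. For all large $t$ we then have
$$\mu=1+\frac{k(1+b^*)^2}{1+nb^*}+o(1)=1+r_n^3+o(1).$$
Since $x'=g_\mu(x)$, monotonicity places all limit points of $x(t)$ between two fixed points $x_{\mu_+}$ and $x_{\mu_-}$, where $\mu_\pm=1+r_n^3\pm o(1)$. The theorem follows because $\mathrm{Var}[Y_i(t)-S(t)]=x/(1+x)$. ∎

## 9 Conclusion

Perfect learning of a changing state requires neighbors to agree on what is old news. Only windmills permit it, and the number $\Lambda$ decides whether the necessary agreement can be kept up cheaply. When $\Lambda>1$, neither memory nor cooperation lets linear agents avoid the cost of a misheard estimate. Restoring agreement every $\Theta(\log(1/\eta))$ rounds is then optimal on average, up to a constant factor.

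Our lower bounds concern linear rules, and do not cover agents who encode messages in the digits of their estimates. We have not determined the optimal rate at $\Lambda=1$. Finally, Theorem 3 shows that when $\Lambda>1$ and noise persists, Bayesian agents with perfect recall suffer a constant loss infinitely often. We do not know whether they suffer it in every late round or only in bursts.
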